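# There Is a Theoretical Curse of Multilinguality for Softmax Language Models with a Shared Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilingual models of fixed size get worse as languages are added. The usual explanation is *capacity dilution*: each language receives only a share of the model. Bafna et al. (2026) showed that embedding geometry does not force this when $L$ languages have identical semantics, because $O(\log L)$ extra dimensions suffice. We keep the assumption of identical semantics and study the language modeling loss. We prove that dilution is unavoidable when languages give independent random meanings to shared output tokens.

For Gaussian contexts over a diffuse $d$-dimensional concept space, we determine the optimal cross-entropy over all encoders and all softmax heads of width $D\ge L$, for every pattern of vocabulary overlap. Under uniform language sampling, a token shared by $s$ languages contributes the loss of a monolingual model of width $D/s$. The error vanishes as $d\to\infty$ with $L$ at most a small multiple of $\log d$.

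For general sources with $n$ equiprobable concepts and $V$ tokens, a monolingual model of width $O(1+DV/(nL))$ nearly matches the multilingual optimum. This holds when the source's $\chi^2$-information and the mean-square logit are bounded and $n$ is large enough. A weaker bound, for low-probability tokens, needs no assumption on the source or the logits.

## 1 Introduction

The *curse of multilinguality* is the decline in quality observed when a model of fixed capacity covers more languages (Conneau et al., 2020). It is commonly attributed to languages competing for space. This raises a basic question: would the curse remain with unlimited data and perfect optimization, and if so, how much of the model would each language get?

Bafna et al. (2026) studied this question for embedding spaces. They assume that all languages express one concept space, and append a short language offset to each concept vector. This preserves monolingual structure and aligns translations at a cost of $O(\log L)$ dimensions. They suggest that the curse seen in practice therefore comes from data and training conditions.

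A language model must also predict tokens, and languages reuse tokens. The string *die* has unrelated meanings in English and German, yet it has a single output vector. We show that this alone produces a curse, even if the languages differ only in how they name concepts.

Our main result is an asymptotically exact dilution law (Theorem 1). Take Gaussian contexts over a diffuse concept space, independent random lexicons and uniform language sampling. For fixed $L$ and large concept dimension,

$$
\text{optimal multilingual loss at width }D\;=\;\mathbb E_t\big[\text{optimal monolingual loss at width }\lceil D/s_t\rceil\big]+o(1),
$$

where $s_t$ is the number of languages using the target token $t$. The encoder is arbitrary and the logits are unrestricted. Disjoint vocabularies cause no curse in this setting, while a fully shared vocabulary multiplies the required width by $L$.

We then remove the Gaussian assumption. Theorem 2 proves dilution up to a constant factor for every source with equiprobable concepts and bounded $\chi^2$-information, given bounded mean-square logits and enough concepts. Theorem 3 drops these conditions and bounds how well any model can predict low-probability tokens.

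These results are consistent with the theorem of Bafna et al. They show that its conclusion does not carry over from embedding structure to the training objective.

## 2 Background

**Curse of multilinguality.** Conneau et al. (2020) describe a trade-off between transfer and dilution. Longpre et al. (2026) and Dag et al. (2026) fit empirical scaling laws in the number of languages. The closest theoretical work is Bafna et al. (2026), from whom we take the shared concept space and the use of dimension as capacity. Relabeled copies of one language are an established experimental device (Dufter and Schütze, 2020).

**Shared vocabularies.** Liang et al. (2023) improve multilingual models by enlarging the vocabulary and reducing sharing between dissimilar languages. Kallini et al. (2025) find that overlap can help bilingual transfer. We compute the cost of overlap at the optimum, which is a separate matter from its effect on learning.

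**Dimensionality bounds for softmax models.** Yang et al. (2018) observed that exact prediction requires width at least the rank of the log-probability matrix minus one. Ganea et al. (2019) bound the squared error of the logits and characterize cross-entropy by maximum entropy. Godey et al. (2024) give a spectral upper bound on the loss gap near full rank. Zhang et al. (2026) prove a rank bound for conflicting retrieval objectives.

Rank and squared-error bounds do not give lower bounds on cross-entropy, since a model can make very large errors on a few logits at little cost. Zucchet et al. (2026) bound the capacity needed for ambiguous next-token distributions, partly by counting sign patterns. Theorem 3 uses the same counting method, which goes back to Alon et al. (1985).

## 3 Multilingual Language Modeling with Identical Semantics

**Preliminaries.** Let $\mathcal C$ be a set of $n\ge2$ concepts and $\mathcal L$ a set of $L$ languages. A *source* is a joint distribution of a context $x$ and a concept $c$ to be predicted. All languages have the same source.

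Language $\ell$ is sampled with probability $p_\ell>0$, and we put $\Lambda=1/\min_\ell p_\ell\ge L$. *Uniform sampling* means $p_\ell=1/L$. Logarithms are natural, and $\|\cdot\|_*$ is the nuclear norm.

**Definition 1 (Lexicons).** Language $\ell$ has a set $\mathcal V_\ell$ of $n$ tokens and a bijection $\pi_\ell:\mathcal C\to\mathcal V_\ell$, its *lexicon*. The vocabulary $\mathcal V=\bigcup_\ell\mathcal V_\ell$ has size $V$. For a token $t$, let $S_t=\{\ell:t\in\mathcal V_\ell\}$ and $s_t=|S_t|$. The lexicons are *unrelated* if they are independent uniformly random bijections onto the given sets $\mathcal V_\ell$.

An example consists of a language $\ell$, an independent draw $(x,c)$, and the target $t=\pi_\ell(c)$. We write $\mathbb E$ for expectation over an example and $\mathbb E_\pi$ for expectation over lexicons.

**Definition 2 (Model and gain).** A model of width $D$ consists of a measurable encoder $h(\ell,x)\in\mathbb R^D$ and output vectors $w_t\in\mathbb R^D$. It predicts

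$$
q(t\mid \ell,x)=\frac{\exp\langle h(\ell,x),w_t\rangle}{\sum_{t'\in\mathcal V}\exp\langle h(\ell,x),w_{t'}\rangle}.
$$

Its *gain* is $\mathbb E\log(n\,q(t\mid\ell,x))$, which is $\log n$ minus its cross-entropy. Let $G(D)$ be the supremum of the gain, and let $G_1(D)$ be the same quantity for a single language.

The model may depend on the lexicons. Its encoder is told the language and has unlimited size.

**Definition 3 (Gaussian source).** Let $Z=\{z_c\}$ be a concept space of unit vectors in $\mathbb R^d$, and let $\beta>0$. The Gaussian source draws $c$ uniformly and then $x\sim\mathcal N(\beta z_c,I_d)$. For $0<\delta\le1$, we call $Z$ *$\delta$-diffuse* if

$$
\frac1n\sum_c\langle\theta,z_c\rangle^4\le d^{-1-\delta}\qquad\text{for every unit vector }\theta .
$$

Here $\Pr(c\mid x)\propto e^{\beta\langle z_c,x\rangle}$, as in the log-linear model of Arora et al. (2016). One language is therefore modeled perfectly at width $d$.

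Diffuseness holds for typical concept spaces. By Chevet's inequality, an $n\times d$ standard Gaussian matrix has expected $\ell_2\to\ell_4$ norm at most $\sqrt d+(3n)^{1/4}$. Hence $n\ge d^{1+\delta'}$ random unit vectors are $\delta$-diffuse with high probability whenever $\delta<\min(\delta',1)$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=\frac1n\sum_cz_cz_c^\top$. They sum to one. Diffuseness implies $\lambda_1\le d^{-1/2}$ and $n\ge d^{1+\delta}$. Let $F$ be the piecewise linear function with $F(k)=\sum_{i\le k}\lambda_i$ at integers and $F=1$ beyond $d$. It is concave and $\lambda_1$-Lipschitz.

## 4 Theoretical Curse of Multilinguality for Language Modeling

### 4.1 Defining the curse of multilinguality

Bafna et al. call a curse theoretical if maintaining the desired quality requires prohibitive growth in dimension, such as linear growth in $L$. We use their criterion and measure quality by cross-entropy. The task is then to compare $G$ with $G_1$.

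Throughout Section 4 the source is Gaussian and $Z$ is $\delta$-diffuse. The letter $C$ denotes constants that depend only on $\beta$ and $\delta$ and may grow from line to line. We write

$$
\mathrm{err}=e^{C\Lambda}d^{-\delta/20}.
$$

This tends to zero as $d\to\infty$ if $\Lambda$ is at most a small multiple of $\log d$.

### 4.2 Theorem

Let $\operatorname{Top}_D$ denote the sum of the $D$ largest entries of a list, or of all entries if there are fewer.

**Theorem 1 (Dilution law).** *Fix any token sets $\mathcal V_\ell$ and draw unrelated lexicons. With probability at least $1-d^{-\delta/4}$, for every $D\ge L$,*

$$
\Big|\,G(D)-\frac{\beta^2}{2n}\sum_{t\in\mathcal V}\operatorname{Top}_D\big(p_\ell\lambda_i:\ \ell\in S_t,\ i\le d\big)\Big|\le\mathrm{err}.
$$

*In particular, under uniform sampling,*

$$
\big|\,G(D)-\mathbb E\,G_1(\lceil D/s_t\rceil)\,\big|\le\mathrm{err}.
$$

We first reduce the problem to least squares, for arbitrary lexicons. Let $z_{t\ell}=z_{\pi_\ell^{-1}(t)}$ be the meaning of token $t$ in language $\ell$, and define

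$$
R(D)=1-\inf_{A_\ell\in\mathbb R^{d\times D},\ a_t\in\mathbb R^D}\ \mathbb E\,|z_{t\ell}-A_\ell a_t|^2 .
$$

This measures how well one vector per token can store that token's meanings, with one linear readout per language. The reduction has two parts.

**Theorem 1.1.** *For all lexicons and all $D\ge L$, we have $G(D)\ge\frac{\beta^2}2R(D)-\mathrm{err}$.*

**Theorem 1.2.** *For all lexicons and all $D$, we have $G(D)\le\frac{\beta^2}2R(D)+\mathrm{err}$.*

Section 4.5 then evaluates $R(D)$ for unrelated lexicons.

### 4.3 Proof of Theorem 1.1

**Least-squares fits.** Stack the meanings of token $t$ into $\mathbf z_t=(\sqrt{p_\ell}\,z_{t\ell})_{\ell\in S_t}$, so that $|\mathbf z_t|\le1$. For nonempty $S\subseteq\mathcal L$, put

$$
\Sigma_S=\frac1n\sum_{t:S_t=S}\mathbf z_t\mathbf z_t^\top .
$$

Given matrices $A_\ell$ with $r$ columns, let $\Pi_S$ be the orthogonal projection onto the range of $a\mapsto(\sqrt{p_\ell}A_\ell a)_{\ell\in S}$. Define the *fit* $\hat z$ by $\Pi_{S_t}\mathbf z_t=(\sqrt{p_\ell}\,\hat z_{t\ell})_{\ell\in S_t}$.

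**Lemma 1.** *The following hold.*

*(a) There are vectors $a_t$ with $\hat z_{t\ell}=A_\ell a_t$. For every $t$ and $a$, we have $\sum_{\ell\in S_t}p_\ell\langle A_\ell a,z_{t\ell}-\hat z_{t\ell}\rangle=0$.*

*(b) $\mathbb E|\hat z_{t\ell}|^2=\sum_S\operatorname{tr}(\Pi_S\Sigma_S)$. The supremum of this quantity over the $A_\ell$ is $R(r)$.*

*(c) $|\hat z_{t\ell}|\le\sqrt\Lambda$. For each $\ell$ and unit $\theta$, we have $\frac1n\sum_{t\in\mathcal V_\ell}\langle\theta,\hat z_{t\ell}\rangle^4\le\nu:=2^L\Lambda^2d^{-1-\delta}$.*

*(d) $0\le R(r+1)-R(r)\le2^Ld^{-1/2}$.*

*Proof.* Parts (a) and (b) are the normal equations and Pythagoras' theorem, applied to each token.

For $\Theta=(\Theta_m)_{m\in S}$ of norm at most one, Minkowski's inequality and diffuseness give

$$
\frac1n\sum_{t:S_t=S}\langle\Theta,\mathbf z_t\rangle^4\le\Big(\sum_m\sqrt{p_m}\,|\Theta_m|\Big)^4d^{-1-\delta}\le d^{-1-\delta}.\tag{1}
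$$

On tokens with $S_t=S$, we have $\langle\theta,\hat z_{t\ell}\rangle=p_\ell^{-1/2}\langle\Theta,\mathbf z_t\rangle$ with $\Theta=\Pi_S(e_\ell\otimes\theta)$. This gives the norm bound in (c). Summing (1) over $S$ gives the moment bound.

At most $n$ tokens have $S_t=S$, so (1) and Cauchy–Schwarz give $\|\Sigma_S\|_{\rm op}\le d^{-1/2}$. Deleting one column lowers each $\Pi_S$ by a projection of rank at most one. This proves (d). ∎

**Model construction.** From now on write $v=\beta z$ and $\hat v=\beta\hat z$. Take any $A_\ell$ with $D-L$ columns, and set

$$
h(\ell,x)=(\beta A_\ell^\top x,\ e_\ell),\qquad w_t=\big(a_t,\ (b_{t\ell})_{\ell\in\mathcal L}\big).
$$

Choose $b_{t\ell}=-|\hat v_{t\ell}|^2/2$ for $\ell\in S_t$, and let the other $b_{t\ell}$ tend to $-\infty$.

By Lemma 1(a), the expected logit of the target is

$$
\mathbb E\big[\langle v_{t\ell},\hat v_{t\ell}\rangle-\tfrac12|\hat v_{t\ell}|^2\big]=\tfrac12\mathbb E|\hat v_{t\ell}|^2.
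$$

The expected softmax denominator tends to $n\,\mathbb E e^{\langle v_{t\ell},\hat v_{t'\ell}\rangle}$, where $t'$ is an independent uniform token of $\mathcal V_\ell$. By Lemma 1(c) and $e^y\le1+|y|e^{|y|}$, this is at most $n(1+\beta^2e^{\beta^2\sqrt\Lambda}\nu^{1/4})$.

Jensen's inequality now gives $G(D)\ge\frac12\mathbb E|\hat v_{t\ell}|^2-\mathrm{err}$. Lemma 1(b) and (d) complete the proof. ∎

### 4.4 Proof of Theorem 1.2

We must show that no nonlinear encoder does better. We first use the low rank of the logits to truncate them without increasing that rank. We then show that the truncated model cannot distinguish the true meanings from a least-squares fit.

**Setup.** Let $\gamma=\mathcal N(0,I_d)$, and let $f_y(x)=e^{\langle y,x\rangle-|y|^2/2}$ be the density of $\mathcal N(y,I_d)$ with respect to $\gamma$. Let $\mathsf P$ be the law of $(\ell,t,x)$. Let $\mathsf Q$ be the law obtained by redrawing $x$ independently from $\gamma$. Then $f:=d\mathsf P/d\mathsf Q=f_{v_{t\ell}}(x)$.

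Fix a model and put $r=D+1$. Absorbing the softmax denominator into one coordinate gives

$$
u_{t\ell}(x):=\log\big(n\,q(t\mid\ell,x)\big)=\langle\tilde h_\ell(x),\tilde w_t\rangle,\qquad\tilde w_t=(w_t,1)\in\mathbb R^r .
$$

The gain is $\mathbb E_{\mathsf P}u$, and $\mathbb E_{\mathsf Q}e^u\le1$.

For functions $g_{t\ell}$ that are bounded above and any vectors $y_{t\ell}$, the inequality $ab\le a\log a-a+e^b$ gives

$$
\mathbb E\int g_{t\ell}\,f_{y_{t\ell}}\,d\gamma\le\tfrac12\mathbb E|y_{t\ell}|^2+\mathbb E_{\mathsf Q}e^g-1.\tag{2}
$$

Taking $g=u$ and $y=v$ shows that the gain is at most $\beta^2/2$. Since $R(Ld)=1$, we may assume $D\le Ld$. We may also assume that the gain is nonnegative.

**Lemma 2 (Truncation).** *For $0<\epsilon\le1$ there are sets $T\subseteq\mathcal V$ and $\Xi\subseteq\mathbb R^d$ such that every $\tilde h_\ell$ is bounded on $\Xi$, and the functions $g_{t\ell}=\mathbf 1_T(t)\mathbf 1_\Xi\,u_{t\ell}$, for $\ell\in S_t$, satisfy*

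$$
|g_{t\ell}|\le(r/\epsilon)^3,\qquad\int|g_{t\ell}|f_{v_{t\ell}}\,d\gamma\le1/\epsilon,
$$

$$
\mathbb E_{\mathsf P}u\le\mathbb E_{\mathsf P}g+C\sqrt{\Lambda\epsilon},\qquad\mathbb E_{\mathsf Q}e^g\le1+C\Lambda\epsilon .
$$

*Proof.* We have $y_+^2\le e^y$ and $\mathbb E_{\mathsf P}e^{u-\log f}\le1$. Hence

$$
\|u_+\|_{L^2(\mathsf P)}\le1+\|(\log f)_+\|_{L^2(\mathsf P)}\le C.\tag{3}
$$

Since the gain is nonnegative, $\mathbb E_{\mathsf P}|u|\le2\mathbb E_{\mathsf P}u_+\le C$.

Let $T$ contain the tokens with $\int|u_{t\ell}|f_{v_{t\ell}}d\gamma\le1/\epsilon$ for all $\ell\in S_t$. The violating pairs $(t,\ell)$ have total probability at most $C\epsilon$. Each pair has probability at least $1/(n\Lambda)$, and each token has probability at most $1/n$. Thus $\Pr(t\notin T)\le C\Lambda\epsilon$.

For each $\ell$, choose from $\{\tilde w_t:t\in T\cap\mathcal V_\ell\}$ a basis of its span with maximal volume. This is a barycentric spanner (Awerbuch and Kleinberg, 2004): by Cramer's rule, every vector in the set has coefficients in $[-1,1]$ in this basis.

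For a basis token $t'$, consider the set of contexts where $|u_{t'\ell}|>r^2/\epsilon^3$. By Markov's inequality, it has probability at most $\epsilon^2/r^2$ under $\mathcal N(v_{t'\ell},I_d)$. By Cauchy–Schwarz, it has probability at most $e^{2\beta^2}\epsilon/r$ under every $\mathcal N(y,I_d)$ with $|y|\le\beta$.

Remove these at most $Lr$ sets from $\mathbb R^d$. Also remove the set where $\max_\ell|\tilde h_\ell|$ exceeds a threshold, chosen so that this set has probability at most $\epsilon$ under both $\mathsf P$ and $\mathsf Q$. Call the remainder $\Xi$. The first two bounds hold by construction.

The event $\{t\notin T\text{ or }x\notin\Xi\}$ has probability at most $C\Lambda\epsilon$ under both laws. The third bound follows from (3) and Cauchy–Schwarz. The fourth holds because $g=0$ on this event and $g=u$ elsewhere. ∎

Let $\varphi_y(x)=f_y(x)-1-\langle y,x\rangle$ be the nonlinear part of $f_y$. The next lemma says that a low-dimensional family of functions has little correlation with these parts. It is proved in Appendix A.1.

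**Lemma 3.** *Let $|y_j|\le b$ for $j\le n$, and suppose $\frac1n\sum_j\langle\theta,y_j\rangle^4\le\mu$ for all unit $\theta$. Let $g_1,\dots,g_n$ be bounded functions spanning at most $r$ dimensions, with $\|g_j\|_{L^{1+\eta}(\gamma)}\le N$ for some $0<\eta<1$. Then*

$$
\frac1n\sum_j\Big|\int g_j\varphi_{y_j}\,d\gamma\Big|\le\frac{Nb}{\eta}\,e^{b^2/(2\eta)}(r\mu)^{1/4}.
$$

**Removing the nonlinear parts.** Take $\epsilon=d^{-\delta/10}$ and $\eta=\delta/120$. Lemma 2 and Hölder's inequality give

$$
\begin{aligned}
\int|g_{t\ell}|^{1+\eta}d\gamma
&\le(r/\epsilon)^{6\eta}\Big(\int|g_{t\ell}|f_{v_{t\ell}}d\gamma\Big)^{1-\eta}\Big(\int f_{v_{t\ell}}^{-(1-\eta)/\eta}d\gamma\Big)^{\eta}\\
&\le(r/\epsilon)^{6\eta}\,\epsilon^{-1}e^{\beta^2/(2\eta)} .
\end{aligned}
$$

Since $r/\epsilon\le2Ld^2$, we can take $N=CLd^{\delta/5}$.

For fixed $\ell$, the $g_{t\ell}$ lie in the span of the $r$ coordinates of $\mathbf 1_\Xi\tilde h_\ell$. By Lemma 1(c), Lemma 3 applies to $v$ and to any fit $\hat v$, with $b=\beta\sqrt\Lambda$ and $\mu=\beta^4\nu$. As $r\le2Ld$, we obtain

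$$
\mathbb E\Big|\int g_{t\ell}(\varphi_{v_{t\ell}}-\varphi_{\hat v_{t\ell}})\,d\gamma\Big|\le e^{C\Lambda}d^{\delta/5-\delta/4}=\mathrm{err}.\tag{4}
$$

**Matching the linear parts.** Use the fit defined by

$$
A_\ell=\int_\Xi x\,\tilde h_\ell(x)^\top d\gamma(x).\tag{5}
$$

Then $\int x\,g_{t\ell}\,d\gamma=A_\ell(\mathbf 1_T(t)\tilde w_t)$. Lemma 1(a) therefore gives

$$
\mathbb E\int g_{t\ell}\,\langle v_{t\ell}-\hat v_{t\ell},x\rangle\,d\gamma=0.
$$

Together with (4), this shows that $\mathbb E_{\mathsf P}g\le\mathbb E\int g_{t\ell}f_{\hat v_{t\ell}}d\gamma+\mathrm{err}$. Applying (2) with $y=\hat v$, and then Lemma 2, we get

$$
\mathbb E_{\mathsf P}u\le\frac{\beta^2}2\sum_S\operatorname{tr}(\Pi_S\Sigma_S)+\mathrm{err}.\tag{6}
$$

The sum is at most $R(D+1)$, and Lemma 1(d) completes the proof. ∎

### 4.5 Proof of Theorem 1

Let $n_S$ count the tokens with $S_t=S$, and put $\Sigma_S^0=\frac{n_S}n\bigoplus_{\ell\in S}p_\ell\Sigma$. The following concentration bound is proved in Appendix A.2.

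**Lemma 4.** *For unrelated lexicons, $\sum_S\|\Sigma_S-\Sigma_S^0\|_*\le\mathrm{err}$ with probability at least $1-d^{-\delta/4}$.*

Each language has one readout $A_\ell$, which must serve tokens shared with many different sets of languages. The next lemma shows that this constraint costs nothing.

**Lemma 5.** *Over matrices $A_\ell$ with $D$ columns,*

$$
\sup\sum_S\operatorname{tr}(\Pi_S\Sigma_S^0)=\sum_S\frac{n_S}n\operatorname{Top}_D(p_\ell\lambda_i:\ell\in S,\ i\le d).
$$

*Proof.* Each $\Pi_S$ has rank at most $D$, which gives the upper bound.

For the lower bound, work in an eigenbasis of $\Sigma$. Number the pairs $(\ell,i)$ by $j=1,\dots,Ld$ in nonincreasing order of $p_\ell\lambda_i$. For $\tau>0$, let row $i$ of $\sqrt{p_\ell}A_\ell$ be

$$
\tau^j\,(1,j,j^2,\dots,j^{D-1}).
$$

Any $D$ or fewer of these scaled Vandermonde rows are independent. If $|S|d\le D$, then $\Pi_S$ is the identity. Otherwise, every later row belonging to $S$ is a combination of its first $D$ rows with coefficients $O(\tau)$. As $\tau\to0$, $\Pi_S$ therefore tends to the projection onto those $D$ coordinates. This holds for all $S$ simultaneously. ∎

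Theorems 1.1 and 1.2, together with Lemmas 1(b), 4 and 5, give the first claim of Theorem 1.

Under uniform sampling, token $t$ has probability $s_t/(nL)$, and its $\operatorname{Top}_D$ term equals $(s_t/L)F(D/s_t)$. Hence

$$
\Big|G(D)-\frac{\beta^2}2\,\mathbb E\,F(D/s_t)\Big|\le\mathrm{err}.\tag{7}
$$

For one language $R(k)=F(k)$, so $G_1(k)$ is within $\mathrm{err}$ of $\frac{\beta^2}2F(k)$. Rounding $D/s_t$ changes $F$ by at most $\lambda_1$. This proves the second claim. ∎

### 4.6 Consequences

**Width times vocabulary size.** Under uniform sampling, $\mathbb E[1/s_t]=V/(nL)$. By (7) and concavity,

$$
G(D)\le\frac{\beta^2}2F\Big(\frac{DV}{nL}\Big)+\mathrm{err}.
$$

The bound is attained, up to $\mathrm{err}$, when all $s_t$ are equal. For an isotropic concept space, $F(y)=\min(y/d,1)$. Keeping a fraction $\alpha$ of the full monolingual gain then requires

$$
DV\ge(\alpha-o(1))\,L\,nd .
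$$

The output layer must be as large as those of $L$ separate models of that quality.

**When there is no curse.** If the token sets are disjoint, Theorem 1 gives $|G(D)-G_1(D)|\le\mathrm{err}$. Identical lexicons give the same conclusion, since then $R(D)=F(D)$. The cost comes from giving one token unrelated meanings.

**Unequal sampling.** The construction in Lemma 5 gives a token's dimensions to the pairs $(\ell,i)$ with the largest $p_\ell\lambda_i$. Frequently sampled languages keep more features, and rare languages lose theirs first.

At fixed capacity, the restriction on $L$ can be removed.

**Corollary 1.** *Fix $\kappa\ge1$. Assume unrelated lexicons, uniform sampling, $V=n$ and $\lambda_1\le\kappa/d$. As $d\to\infty$,*

$$
\mathbb E_\pi\big|G(D)-G_1(\lceil D/L\rceil)\big|\to0
$$

*uniformly over all $L\ge1$ and $1\le D\le\kappa d$.*

*Proof.* Both gains lie in $[0,\beta^2/2]$. Fix $L_0$. For $L\le L_0$ apply Theorem 1; if $D<L$, both gains are $o(1)$ in expectation by monotonicity in the width.

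For $L>L_0$, a model's gain is the average of its gains on the subsets of $L_0$ languages. By (7), both expected gains are then at most $\beta^2\kappa^2/(2L_0)+o(1)$. Let $L_0\to\infty$. ∎

**Language offsets.** Following Bafna et al., define the *language subspace* as the span of all differences $h(\ell,x)-h(m,x)$.

**Corollary 2.** *Assume uniform sampling and the event of Lemma 4. A model of width at most $Ld$ whose language subspace has dimension $k$ has gain at most*

$$
\frac{\beta^2}2\,\mathbb E\Big[\frac1{s_t}+F\Big(\frac k{s_t}\Big)\Big]+\mathrm{err}.
$$

*Proof.* We may assume that the gain is nonnegative. The differences $\tilde h_\ell-\tilde h_m$ lie in a subspace of dimension $k+1$, and the matrices (5) agree on its orthogonal complement. So the range of $\Pi_S$ lies in the sum of the diagonal $\{(y,\dots,y)\}$ and an orthogonal subspace of dimension at most $k+1$.

These two subspaces contribute at most $\frac{n_S}{nL}$ and $\frac{n_S|S|}{nL}F\big(\frac{k+1}{|S|}\big)$ to $\operatorname{tr}(\Pi_S\Sigma_S^0)$. Now use (6), Lemma 4 and the Lipschitz bound on $F$. ∎

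In particular, consider an encoder of width at most $Ld$ that appends a language offset to a shared representation. It has $k<L$, so on a fully shared vocabulary it keeps at most a fraction $1/L+o(1)$ of the full gain. For isotropic $Z$, keeping nearly all of the gain requires $k\ge(L-1-o(L))d$. Bafna et al. observe that the language subspace of their trained models grows with $L$. Corollary 2 gives a setting in which the loss forces such growth.

## 5 Curse of Multilinguality for General Sources

We now drop the Gaussian assumption. In this section sampling is uniform, the token sets are arbitrary and the lexicons are unrelated.

Let $G^M(D)$ be the optimal gain among width-$D$ models whose mean-square logit satisfies

$$
\mathbb E\,\frac1V\sum_{t'\in\mathcal V}\langle h(\ell,x),w_{t'}\rangle^2\le M^2.
$$

**Theorem 2.** *For all $\chi,M\ge1$ and $0<\epsilon<1$ there is a constant $C=C(\chi,M,\epsilon)$ with the following property. Take any source with uniform $c$ and $n\,\mathbb E\sum_{c'}\Pr(c'\mid x)^2\le\chi$. Take any $L,D\ge1$, and put $\bar D=DV/(nL)$. If $n\ge CL^2e^{C\sqrt{\bar D}}$, then*

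$$
\mathbb E_\pi\,G^M(D)\le G_1\big(\lceil C\bar D\rceil+1\big)+\epsilon .
$$

The source condition says that the $\chi^2$-information between context and concept is at most $\chi-1$. The constant $C$ does not depend on $L$. Conversely, when $V=n$, concatenating $L$ copies of a monolingual model of width $\lfloor D/L\rfloor$ preserves its gain and its mean-square logit.

The last result makes no assumption on the source or the logits. For $k\ge1$, define a model's *tail gain* as

$$
\mathbb E\big[\mathbf 1\{\Pr(c\mid x)\le1/k\}\,\log(n\,q(t\mid\ell,x))\big].
$$

**Theorem 3.** *For every source and all $L,D,k\ge1$, the supremum of the tail gain over width-$D$ models has expectation over lexicons at most*

$$
\frac{3(D+1)(V+L)\log(4n)}{kL}+\frac1n .
$$

If no conditional probability exceeds $1/k$, the tail gain is the whole gain. For $L\le V$, an expected gain of $\alpha\ge2/n$ then requires

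$$
D+1\ge\frac{\alpha k}{12V\log(4n)}\,L .
$$

Both theorems are proved in Appendix A.

## 6 Conclusion

Languages with identical semantics can share an embedding space almost for free. They cannot share a softmax output layer for free when they give unrelated meanings to the same tokens. For diffuse Gaussian sources we computed the asymptotic cost: under uniform sampling, a token used by $s$ languages leaves each of them $D/s$ dimensions. Theorems 2 and 3 show that linear growth is not special to Gaussian sources. More data, better optimization and a larger encoder cannot remove this part of the curse.

## Limitations

**Range of the results.** Theorem 1 assumes Gaussian contexts, equiprobable concepts and fixed $\beta$. Its error term is asymptotic and is not small at practical sizes. For $L$ beyond order $\log d$, we prove the exact law only in the setting of Corollary 1. Theorem 2 needs a logit bound and a number of concepts exponential in $\sqrt{\bar D}$, and we do not know whether either can be removed.

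**Real languages and models.** Real lexicons contain cognates and multi-token words. Theorems 1.1 and 1.2 cover cognates, but we do not model multi-token words. Language-specific output layers avoid our bounds by paying for a larger effective vocabulary. We have not measured how much of the empirical curse comes from this mechanism.

## References

- N. Alon, P. Frankl and V. Rödl (1985). Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.
- S. Arora, Y. Li, Y. Liang, T. Ma and A. Risteski (2016). A latent variable model approach to PMI-based word embeddings. *TACL*.
- B. Awerbuch and R. Kleinberg (2004). Adaptive routing with end-to-end feedback. *STOC*.
- N. Bafna, N. Verma, V. Zouhar, P. Koehn and D. Yarowsky (2026). There is no theoretical curse of multilinguality for embedding space structure. arXiv:2608.17088.
- A. Conneau et al. (2020). Unsupervised cross-lingual representation learning at scale. *ACL*.
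- J. Dag, N. Srivastava, H. M. Zahera and A.-C. Ngonga Ngomo (2026). Scaling multilingual mixture-of-experts. arXiv:2610.20247.
- P. Dufter and H. Schütze (2020). Identifying elements essential for BERT's multilinguality. *EMNLP*.
- O.-E. Ganea, S. Gelly, G. Bécigneul and A. Severyn (2019). Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. arXiv:1902.08077.
- N. Godey, É. de la Clergerie and B. Sagot (2024). Why do small language models underperform? arXiv:2404.07647.
- P. Goldberg and M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- K. Joag-Dev and F. Proschan (1983). Negative association of random variables with applications. *Annals of Statistics*.
- W. Johnson and J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*.
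- J. Kahn, G. Kalai and N. Linial (1988). The influence of variables on Boolean functions. *FOCS*.
- J. Kallini et al. (2025). False friends are not foes. arXiv:2509.18750.
- D. Liang et al. (2023). XLM-V: Overcoming the vocabulary bottleneck in multilingual masked language models. *EMNLP*.
- S. Longpre et al. (2026). ATLAS: Adaptive transfer scaling laws for multilingual pretraining, finetuning, and decoding the curse of multilinguality.
- E. Nelson (1973). The free Markoff field. *Journal of Functional Analysis*.
- Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen (2018). Breaking the softmax bottleneck. *ICLR*.
- S. Zhang et al. (2026). Embedding subspace partitioning for dynamic multi-objective retrieval. arXiv:2609.30601.
- N. Zucchet, H. D. Lee and S. Linderman (2026). Language models suffer from a curse of ambiguity. arXiv:2608.15448.

## A Proof details

### A.1 Proof of Lemma 3

**Proof sketch.** Gaussian smoothing turns an $L^{1+\eta}$ bound into an $L^2$ bound, in the manner of Kahn et al. (1988). Diffuseness makes the nonlinear parts nearly orthogonal, so $r$ dimensions capture little of them.

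*Proof.* Put $\rho=\sqrt\eta$ and define

$$
U_\rho g(x)=\int g(\rho x+\sqrt{1-\rho^2}\,x')\,d\gamma(x').
$$

This operator is self-adjoint, and $U_\rho\varphi_{y/\rho}=\varphi_y$. Nelson's (1973) hypercontractive inequality states that $\|U_\rho g\|_2\le\|g\|_{1+\rho^2}$.

Let $\psi_j=\varphi_{y_j/\rho}$, and let $\Pi$ project onto the span of the $U_\rho g_j$. Then

$$
\Big|\int g_j\varphi_{y_j}d\gamma\Big|=|\langle U_\rho g_j,\psi_j\rangle|\le N\|\Pi\psi_j\|_2 .
$$

For $\Gamma=\frac1n\sum_j\psi_j\otimes\psi_j$, we have

$$
\frac1n\sum_j\|\Pi\psi_j\|_2^2=\operatorname{tr}(\Pi\Gamma)\le\sqrt r\,\|\Gamma\|_{\rm HS}.
$$

Also $\langle\psi_i,\psi_j\rangle=e^s-1-s$ with $s=\langle y_i,y_j\rangle/\eta$. Since $0\le e^s-1-s\le s^2e^{|s|}$,

$$
\|\Gamma\|_{\rm HS}^2=\frac1{n^2}\sum_{i,j}\langle\psi_i,\psi_j\rangle^2\le\eta^{-4}e^{2b^2/\eta}\,b^4\mu .
$$

Cauchy–Schwarz over $j$ completes the proof. ∎

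### A.2 Proof of Lemma 4

Fix $S$, and let $X_t=\mathbf z_t\mathbf z_t^\top$ for tokens with $S_t=S$. Put $\bar z=\frac1n\sum_cz_c$ and $\bar{\mathbf z}=(\sqrt{p_\ell}\,\bar z)_{\ell\in S}$. Independence of the lexicons gives

$$
\mathbb E_\pi X_t=\bigoplus_{\ell\in S}p_\ell(\Sigma-\bar z\bar z^\top)+\bar{\mathbf z}\bar{\mathbf z}^\top .
$$

Hence $\|\mathbb E_\pi\Sigma_S-\Sigma_S^0\|_*\le2|\bar z|^2\le2\lambda_1\le2d^{-1/2}$.

For $t\ne t'$, each language assigns the two tokens concepts drawn without replacement. So $(X_t,X_{t'})$ is within total variation distance $L/n$ of an independent pair. Since $0\le\langle X_t,X_{t'}\rangle\le1$ and $n_S\le n$,

$$
\mathbb E_\pi\|\Sigma_S-\mathbb E_\pi\Sigma_S\|_{\rm HS}^2\le(L+1)/n .
$$

The nuclear norm is at most $\sqrt{Ld}$ times the Hilbert–Schmidt norm, and $n\ge d^{1+\delta}$. Thus $\mathbb E_\pi\sum_S\|\Sigma_S-\Sigma_S^0\|_*\le e^{CL}d^{-\delta/2}$. Markov's inequality completes the proof. ∎

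### A.3 Proof of Theorem 2

**Proof sketch.** We average the logits over languages and lexicons to obtain a monolingual predictor that is at least as good. Up to a small remainder, its logits have nuclear norm at most $M\sqrt{\bar D}$. A random projection in the style of Johnson and Lindenstrauss (1984) then reduces the width.

*Proof.* Here $\mathsf P$ is the law of $(x,c)$, $\mathsf Q$ is the product of its marginals, and $f=d\mathsf P/d\mathsf Q$. The hypothesis says $\mathbb E_{\mathsf Q}f^2\le\chi$. We view a function in $L^2(\mathsf Q)$ as the kernel of an operator from functions of $c$ to functions of $x$. Its Hilbert–Schmidt norm is its $L^2(\mathsf Q)$ norm $\|\cdot\|_2$.

**Averaging.** For each choice of lexicons, take an admissible model with gain at least $G^M(D)-\epsilon$. Let $\bar a(x,c)$ be the logit of $\pi_\ell(c)$, averaged over $\ell$ and the lexicons and then centered in $c$.

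Removing tokens outside $\mathcal V_\ell$ from the softmax can only increase the gain, and the gain is concave in the logits. So the monolingual logits $\bar a$ have gain

$$
\bar G\ge\mathbb E_\pi G^M(D)-\epsilon.
$$

**Bounding the nuclear norm.** Put $B_1=M\sqrt{\bar D}$ and $B_2=B_1\sqrt L\,(n-1)^{-1/4}$. Give each token mass $1/n$, and let $J_\ell:L^2(\mathcal C)\to L^2(\mathcal V)$ be the isometry induced by $\pi_\ell$.

A model's logits form an operator from $L^2(\mathcal V)$ to functions of $(\ell,x)$. It has rank at most $D$ and Hilbert–Schmidt norm at most $M\sqrt{V/n}$. Its nuclear norm is therefore at most $B_1\sqrt L$.

Let $K(x,c)$ be any kernel centered in $c$, and let $K^\pi=L^{-1/2}(KJ_\ell^*)_\ell$ be the stacked operator. Trace duality gives

$$
\langle K,\bar a\rangle\le B_1\sqrt L\;\mathbb E_\pi\|K^\pi\|_{\rm op}.
$$

The blocks of $K^\pi(K^\pi)^*$ are $L^{-1}KJ_\ell^*J_mK^*$. The diagonal blocks have norm $\|K\|_{\rm op}^2/L$.

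By symmetry, $\mathbb E_\pi J_\ell K^*KJ_\ell^*$ equals $\|K\|_2^2/(n-1)$ times the projection onto mean-zero functions on $\mathcal V_\ell$. For $\ell\ne m$, independence then gives

$$
\mathbb E_\pi\|KJ_\ell^*J_mK^*\|_{\rm HS}^2\le\|K\|_2^4/(n-1).
$$

Hence $\mathbb E_\pi\|K^\pi\|_{\rm op}^2\le\|K\|_{\rm op}^2/L+\|K\|_2^2/\sqrt{n-1}$, and

$$
\langle K,\bar a\rangle\le B_1\|K\|_{\rm op}+B_2\|K\|_2 .
$$

The right side is the support function of the sum of a nuclear-norm ball and an $L^2$ ball. This sum is closed and convex. By the separation theorem,

$$
\bar a=a'+a'',\qquad\|a'\|_*\le B_1,\qquad\|a''\|_2\le B_2 .
$$

**Truncating.** The singular value decomposition gives $a'(x,c)=\langle\phi(x),\psi(c)\rangle$ with $\mathbb E|\phi|^2\le1$ and $\mathbb E|\psi|^2\le B_1^2$. Put $\tau=(1+\sqrt\chi)/\epsilon$ and $b=\tau^2B_1$. Let $E$ be the product event that $|\phi(x)|\le\tau$ and $|\psi(c)|\le\tau B_1$. Its complement has probability at most $2/\tau^2$ under both laws.

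Let $\zeta(x)=\log\frac1n\sum_ce^{\bar a(x,c)}$, which is nonnegative by Jensen's inequality. Put $u=\bar a-\zeta$ and $u'=a'-\zeta$. Then $\mathbb E_{\mathsf P}u=\bar G$ and $\mathbb E_{\mathsf Q}e^u=1$. The argument for (3) gives $\|u_+\|_{L^2(\mathsf P)}\le1+\sqrt\chi$.

On $E$ we have $u'\le b$, and so $e^{u'}\le e^u+e^b|a''|$. These facts and Cauchy–Schwarz give

$$
\mathbb E_{\mathsf P}[u'\mathbf 1_E]\ge\bar G-\sqrt2\,\epsilon-\sqrt\chi\,B_2,\qquad\mathbb E_{\mathsf Q}[e^{u'}\mathbf 1_E]\le1+e^bB_2.\tag{8}
$$

For large enough $C$, the assumption on $n$ ensures $(\sqrt\chi+e^b)B_2\le\epsilon$.

**Reducing the width.** Let $r=\lceil16b^2/\epsilon\rceil$, so that $r\ge4b$. Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_r$, and define

$$
\tilde u(x,c)=\mathbf 1_E\Big(\frac1r\sum_{j=1}^r\langle\omega_j,\phi(x)\rangle\langle\omega_j,\psi(c)\rangle-\zeta(x)\Big).
$$

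Because $E$ is a product event, these are the logits of a model of width $r+1$. Also $\mathbb E_\omega\tilde u=u'\mathbf 1_E$.

On $E$, each summand has the law of $\alpha_1\xi_1^2+\alpha_2\xi_2^2$ for independent standard normals $\xi_i$, where $\alpha_1+\alpha_2=a'$ and $\alpha_1^2+\alpha_2^2\le b^2$. Since $\mathbb Ee^{s\xi_i^2}\le e^{s+2s^2}$ for $|s|\le1/4$, we get $\mathbb E_\omega e^{\tilde u}\le e^{u'+\epsilon}$ on $E$.

The gain of $\tilde u$ is at least $\mathbb E_{\mathsf P}\tilde u-\mathbb E_{\mathsf Q}e^{\tilde u}+1$. By (8), its mean over $\omega$ is at least $\bar G-O(\epsilon)$, with an absolute implied constant. Finally, $r=\lceil16\tau^4M^2\bar D/\epsilon\rceil$. Rescaling $\epsilon$ proves the theorem. ∎

### A.4 Proof of Theorem 3

**Proof sketch.** We sample one context per language and round the predictions. Few rounded tables can come from a width-$D$ model, and each is unlikely to fit random lexicons.

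*Proof.* We use two known facts.

1. For $m\ge N$, a list of $m$ polynomials of degree at most two in $N$ real variables has at most $(16em/N)^N$ sign patterns in $\{-,0,+\}^m$. This is Warren's bound in the form given by Goldberg and Jerrum (1995).
2. The entries of a uniformly permuted list are negatively associated (Joag-Dev and Proschan, 1983). In particular, the expected product of nonnegative nondecreasing functions of distinct entries is at most the product of their expectations.

Draw contexts $x_1,\dots,x_L$ from the source, independently of the lexicons. Put

$$
\alpha_{c\ell}=k\Pr(c\mid x_\ell)\,\mathbf 1\{\Pr(c\mid x_\ell)\le1/k\}.
$$

Then $0\le\alpha_{c\ell}\le1$ and $\sum_c\alpha_{c\ell}\le k$.

Given a model, define $y_{t\ell}=\lceil n^2q(t\mid\ell,x_\ell)\rceil/n$ for $t\in\mathcal V_\ell$. Its mean over $\mathcal V_\ell$ is at most $1+1/n$. The tail gain is at most the expectation over the contexts of $W(y)/(kL)$, where

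$$
W(y)=\sum_{\ell,c}\alpha_{c\ell}\log y_{\pi_\ell(c),\ell}.
$$

Let $\mathcal Y$ be the set of all tables $y$ that width-$D$ models can produce. It does not depend on the lexicons. In the notation of Section 4.4, a table is determined by the signs of the $n^3L$ quadratics

$$
\langle\tilde h_\ell(x_\ell),\tilde w_t\rangle-\log(j/n),\qquad t\in\mathcal V_\ell,\quad1\le j\le n^2,
$$

in $N=(D+1)(V+L)$ variables. The first fact gives $|\mathcal Y|\le(4n)^{3N}$. If $n^3L<N$, the trivial bound $3^{n^3L}$ gives the same conclusion.

Fix the contexts and a table $y$. Independence of the lexicons, the second fact and Jensen's inequality give

$$
\mathbb E_\pi e^{W(y)}\le\prod_{\ell,c}(1+1/n)^{\alpha_{c\ell}}\le e^{kL/n}.
$$

Therefore $\mathbb E_\pi\max_{y\in\mathcal Y}W(y)\le\log|\mathcal Y|+kL/n$. Dividing by $kL$ and averaging over the contexts proves the theorem. ∎
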